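\documentclass[conference,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\def\cX{\mathcal{X}}
\def\cY{\mathcal{Y}}
\def\cS{\mathcal{S}}
\def\cP{\mathcal{P}}
\def\cF{\mathcal{F}}
\def\cK{\mathcal{K}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cG{\mathcal{G}}
\def\cU{\mathcal{U}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ch}{C_{\mathrm{h}}}
\newcommand{\Ek}{E_{\mathrm{k}}}
\newcommand{\Rc}{R_{\mathrm{c}}}
\newcommand{\bs}{\mathbf{s}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Variable-length codes for positive unifilar channels with feedback: the cost of a hidden initial state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Over a memoryless channel with noiseless feedback, the best error exponent of variable-length codes is Burnashev's line $C_1(1-R/C)$. The existing bounds for unifilar channels have the same form, and they give the initial state to both terminals. We ask what the receiver's copy of this one symbol is worth. For every strongly connected unifilar channel with a strictly positive kernel and positive capacity, we determine the reliability function when the transmitter knows the initial state and the receiver has only a prior of full support. It agrees with the known-state line above a critical rate. Below that rate it can be strictly concave, and it can be smaller by an arbitrarily large factor, even on a two-state indecomposable channel. A state-update rule causes no loss for any positive kernel if and only if every two states can be merged along a common output word. The zero-rate exponent turns out to be the \emph{smallest} value of the Markov decision process whose \emph{largest} value appears in the upper bound of Anastasopoulos and Wu.
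\end{abstract}

\section{Introduction}
\label{sec:intro}

Variable-length coding with noiseless feedback is one of the few settings in which error exponents are known at all rates. For a discrete memoryless channel (DMC), Burnashev~\cite{Bu76} proved that the reliability function is $C_1(1-R/C)$, where $C$ is the capacity and $C_1$ is the largest divergence between two rows of the channel. Yamamoto and Itoh~\cite{YaIt79} attained it by alternating data and confirmation phases. Berlin et al.~\cite{BeNaRiTe09} gave a converse built on the same two phases. Under a cost constraint, the line is replaced by a concave function~\cite{NaGa08}.

For channels with memory, Como, Y\"uksel and Tatikonda~\cite{CoYuTa09} showed that the line persists for ergodic Markov channels whose state is seen by both terminals. Anastasopoulos and Wu~\cite{AnWu17a} turned to unifilar channels, where the transmitter can compute the state and the receiver in general cannot. They obtained a straight-line upper bound and expressed its intercept through two Markov decision processes (MDPs). A matching lower bound for a particular scheme is conjectured in~\cite{AnWu17b}, and an upper bound for more general state processes is given in~\cite{HeAnPr22}.

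In~\cite{AnWu17a,AnWu17b} the receiver is told the initial state $S_1$. This looks like a harmless convention. It amounts to at most $\log|\cS|$ nats, which the transmitter could send in a negligible fraction of the time. However, a short preamble fails with a probability that is not exponentially small in the total duration. A receiver that starts from the wrong state may then misread every later output.

In this work we withhold $S_1$ from the receiver, as is done for capacity in~\cite{ShSaPe24}, and compute the exact cost. We assume a strongly connected state graph, a strictly positive kernel, positive capacity, and a prior on $S_1$ of full support. The answer is governed by an integer $r$, the \emph{rank} of the state-update rule, which counts the hypotheses about the state that can never be merged.
\begin{itemize}
\item Theorem~\ref{th:main} gives the reliability function at all rates in $(0,C)$. Like the capacity of these channels, it is expressed through average rewards of MDPs. The same proof gives the known-state reliability function, a straight line, which serves as our baseline.
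\item Theorem~\ref{th:shape} shows that the two functions always agree near capacity. Any loss therefore bends the line.
\item Theorem~\ref{th:rank} shows that rules of rank one lose nothing. Every rule of higher rank loses nearly half of the zero-rate exponent, or more, for some kernel.
\item Theorem~\ref{th:mdp} interprets a quantity that is tabulated in~\cite[Table~II]{AnWu17a} but plays no role in the bound there, namely the infimum of the first MDP's reward over initial conditions. It is the zero-rate exponent with hidden initial state. The computations in~\cite{AnWu17a} suggested that the two MDPs have a common reward that ignores the initial condition. We prove this for rank one, which covers the positive channels tested there, and show that it can fail for rank two.
\end{itemize}

The closest work on receiver uncertainty concerns unknown DMCs~\cite{TcTe06,MaTa12}. There a fixed parameter is hidden from both terminals, and Burnashev's exponent need not be attainable. The difference here is that the channel is known, the transmitter knows its state, and the state process may forget $S_1$ after one step. Several of our tools are borrowed. The converse splits time as in~\cite{BeNaRiTe09}. The scheme adds to~\cite{YaIt79} a rejection signal sent during the data phase. This idea is due to Kudryashov~\cite{Ku79}, and its trade-off with rate was worked out for unequal error protection over DMCs in~\cite{BoNaZh09,NaGoZhCo13}. The max-min form of the zero-rate exponent is familiar from Chernoff's sequential tests~\cite{Ch59}. Our treatment of the rank adapts the clique and stability arguments of the road coloring problem~\cite{CuKaKa02,Tr09} to a nondeterministic automaton.

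Section~\ref{sec:model} sets up the model and defines the rank. Section~\ref{sec:main} derives the reliability function, and Section~\ref{sec:eval} relates its constants to MDPs. Explicit examples appear in Section~\ref{sec:example} and conclusions in Section~\ref{sec:conclusions}. Proofs are collected in the appendices.

\section{Channel model and preliminaries}
\label{sec:model}

The input, output and state alphabets $\cX,\cY,\cS$ are finite, and logarithms are natural. Given the past, the output $Y_t$ has law $Q(\cdot|X_t,S_t)$, and $S_{t+1}=g(S_t,X_t,Y_t)$. For a state $s$ and a possibly empty output word $u$, let $s\cdot u$ be the set of states to which some input word leads from $s$ when the outputs spell $u$. This set is never empty. We assume throughout that
\begin{itemize}
\item the kernel is \emph{positive}: $q=\min_{y,x,s}Q(y|x,s)>0$;
\item the rule $g$ is \emph{strongly connected}: for all $s,s'$ there is a word $u$ with $s'\in s\cdot u$.
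\end{itemize}

A \emph{strategy} $f$ is a sequence of maps $f_t:\cY^{t-1}\to\cX$. A \emph{track} $(s,f)$ is a starting state together with a strategy. Its state at any time is a function of the past outputs, and we write $P_{s,f}$ for its output law. Random strategies take finitely many values. The feedback capacity is
\begin{equation}\label{eq:cap}
C=\lim_{N\to\infty}\frac1N\max_{s,F}I(F;Y^N),
\end{equation}
where $F$ is a random strategy started from $s$. Since $I(F;Y^N)=\sum_tI(X_t,S_t;Y_t|Y^{t-1})$, this is the expression of~\cite{PeCuVaWe08}. The limit exists by Lemma~\ref{lem:stop} below. We assume $C>0$.

The message $W$ is uniform on $\{1,\dots,M\}$. The initial state has a fixed law $\pi$ with $\pi_{\min}=\min_s\pi(s)>0$. The terminals may share a random variable $\Omega$, and $W,S_1,\Omega$ are independent. A code consists of encoders
\begin{equation}
X_t=e_t(W,S_1,\Omega,Y^{t-1}),
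\end{equation}
a stopping time $T$ of finite mean for the filtration $\cF_t$ generated by $(\Omega,Y^t)$, and an $\cF_T$-measurable decision $\hat W$. The error probability is $P_e=\Pr(\hat W\ne W)$, so the receiver is not required to recover $S_1$.

The reliability function $E(R)$ is the supremum of $\liminf(-\log P_e)/\EE[T]$ over sequences of codes with $\EE[T]\to\infty$ and $\liminf(\log M)/\EE[T]\ge R$. The known-state function $\Ek(R)$ is defined in the same way, with $S_1$ included in $\cF_t$.

Two states $s,s'$ are \emph{mergeable} if $s\cdot u$ and $s'\cdot u$ intersect for some word $u$. The two paths must share their outputs but may use different inputs. A tuple of states is \emph{separated} if no two of its entries are mergeable. The \emph{rank} $r$ is the largest length of a separated tuple. It depends only on $g$, and whether $r=1$ can be decided by a search in the graph of state pairs.

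For example, the binary rule $g=s\oplus x\oplus y$ used in~\cite{AnWu17a} has rank one, because the input $x=s$ leads to the state $y$. The rule $g=s\oplus y$ has rank two.

We write $\cP_r$ for the set of probability vectors $\lambda=(\lambda_1,\dots,\lambda_r)$, and $\delta_j$ for the point mass at $j$. For a stopping time $\sigma$, the symbol $D_\sigma$ denotes the divergence between the laws of the observations up to time $\sigma$.

\section{The reliability function}
\label{sec:main}

The analysis proceeds as follows. Lemma~\ref{lem:steer} reduces all the receiver's uncertainty about the state to $r$ alternatives, in bounded expected time. A decision must then be defended against $r$ rivals: a wrong message under the presumed alternative, and each of the other $r-1$ alternatives. Lemma~\ref{lem:stop} limits how fast information and evidence against these rivals can accumulate, and Lemma~\ref{lem:conv} turns this into a converse. Lemmas~\ref{lem:sep} and~\ref{lem:ach} provide a scheme. Theorem~\ref{th:main} matches the two sides by duality.

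\begin{lemma}\label{lem:steer}
There are a separated tuple $(c_1,\dots,c_r)$ and an integer $\ell\ge1$ with the following properties. Put $c_0=c_1$ and
\begin{equation}
\cK=\{(s_0,\dots,s_r):\ \text{for some word $u$, } s_j\in c_j\cdot u\text{ for all }0\le j\le r\}.
\end{equation}
\begin{enumerate}
\item[(i)] For every state $s$ there is a word $v$ of length at most $\ell$ such that $c_1\in s\cdot v$, and $a\cdot v$ meets $\{c_1,\dots,c_r\}$ for every $a\in\cS$.
\item[(ii)] For every word $u$ and every $\bs\in\cK$ there is a word $v$ of length at most $\ell$ such that $s_j\in a\cdot v$ for all $0\le j\le r$ and all $a\in c_j\cdot u$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:steer}.
\end{IEEEproof}

Fix such a tuple. Tracks that start from a tuple in $\cK$ and see the same outputs remain in $\cK$. By strong connectivity, every state $s$ occurs as $s_0=s_1=s$ in some tuple of $\cK$.

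We consider two kinds of \emph{modes} of length $N$. Each has a starting tuple $\bs\in\cK$, a \emph{nominal law} $\bar P$ on $\cY^N$, and a performance vector $z=(z_0,\dots,z_r)$. A \emph{data mode} is given by a random strategy $F$ started from $s_1$ and by strategies $f_2,\dots,f_r$. It has $\bar P=\EE[P_{s_1,F}]$ and
\begin{equation}
z_0=\tfrac1NI(F;Y^N),\qquad z_1=0,\qquad z_j=\tfrac1ND_N(\bar P\|P_{s_j,f_j})\quad(2\le j\le r).
\end{equation}
A \emph{confirmation mode} is given by strategies $f_0,\dots,f_r$. It has $\bar P=P_{s_0,f_0}$ and
\begin{equation}
z_0=0,\qquad z_j=\tfrac1ND_N(\bar P\|P_{s_j,f_j})\quad(1\le j\le r).
\end{equation}
Let $\cA_N$ and $\cB_N$ be the compact sets of vectors of data and confirmation modes, respectively. Let $\cG_N$ be the convex hull of their union. For $\mu\ge0$ and $\lambda\in\cP_r$ define
\begin{equation}
\Phi_N(\mu,\lambda)=\max_{z\in\cA_N}\Big[\mu z_0+\sum_{j=1}^r\lambda_jz_j\Big],\qquad
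\Psi_N(\lambda)=\max_{z\in\cB_N}\sum_{j=1}^r\lambda_jz_j.
\end{equation}

\begin{lemma}\label{lem:stop}
Let $\bs\in\cK$, let $f_0,\dots,f_r$ be strategies, and let $F$ be a random strategy started from $s_1$, with output law $\bar P$. For every $N$ and every stopping time $\sigma$ of the outputs,
\begin{subequations}
\begin{align}
\mu I(F;Y^\sigma)+\sum_{j\ge2}\lambda_jD_\sigma(\bar P\|P_{s_j,f_j})
&\le\Big(\Phi_N(\mu,\lambda)+\frac\mu N\log|\cS|\Big)(\EE[\sigma]+N),\label{eq:stopa}\\
\sum_{j\ge1}\lambda_jD_\sigma(P_{s_0,f_0}\|P_{s_j,f_j})&\le\Psi_N(\lambda)(\EE[\sigma]+N).\label{eq:stopb}
\end{align}
\end{subequations}
Here $\EE[\sigma]$ is computed under $\bar P$ and $P_{s_0,f_0}$, respectively, and is assumed finite. Moreover, the limits $\Phi=\lim_N\Phi_N$ and $\Psi=\lim_N\Psi_N$ exist, and for every $N$
\begin{equation}\label{eq:finiteN}
\Phi(\mu,\lambda)\le\Phi_N(\mu,\lambda)+\frac\mu N\log|\cS|,\qquad\Psi(\lambda)\le\Psi_N(\lambda).
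\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:stop}.
\end{IEEEproof}

Note that $\Phi(\mu,\delta_1)=\mu C$. The coordinates of all performance vectors lie in $[0,\log(1/q)]$, so $\Psi$ is continuous. We set
\begin{equation}
C_1=\Psi(\delta_1),\qquad\Ch=\min_{\lambda\in\cP_r}\Psi(\lambda).
\end{equation}

\begin{lemma}\label{lem:conv}
Let $0<\beta<1/2$. Consider a code with $M\ge2$ and $\epsilon=P_e/\pi_{\min}<q\beta$. For all $N$, $\mu\ge0$ and $\lambda\in\cP_r$,
\begin{equation}\label{eq:conv}
\mu(1-\beta-\epsilon)\log M+\Big(1-\epsilon-\frac2M\Big)\log\frac{q\beta}{\epsilon}-(\mu+1)\log2\le\Gamma_N\,(\EE[T]+2N),
\end{equation}
where $\Gamma_N=\max\{\Phi_N(\mu,\lambda)+\frac\mu N\log|\cS|,\ \Psi_N(\lambda)\}$. If the receiver knows $S_1$, then \eqref{eq:conv} still holds for $\lambda=\delta_1$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:conv}.
\end{IEEEproof}

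The two kinds of rivals enter this proof differently. Evidence against rival $1$ counts only after some message has become likely. Evidence against the others counts from the first channel use, but during the data phase it competes with the information rate.

\begin{lemma}\label{lem:sep}
There are an integer $L$ and a number $\theta>0$ with the following property. For every state $s$ and every law $P$ on $\cY^L$, some strategy $f$ makes the total variation distance between $P_{s,f}$ and $P$ on $\cY^L$ at least $\theta$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:sep}.
\end{IEEEproof}

\begin{lemma}\label{lem:ach}
Let $\tau=\ell q^{-\ell}$. If $z\in\cG_N$ and $0<R<\frac N{N+\tau}z_0$, then
\begin{equation}
E(R)\ge\frac N{N+\tau}\min_{1\le j\le r}z_j,\qquad\Ek(R)\ge\frac N{N+\tau}z_1.
\end{equation}
The codes are deterministic, and the bounds on their length and error probability hold for every message and every initial state.
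\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:ach}.
\end{IEEEproof}

In this scheme the receiver makes a quick and unreliable guess of the state. Through the feedback, the transmitter learns whether the receiver has settled on the wrong alternative. If so, it sends no data and spends both phases making the outputs look unlike the nominal law.

These lemmas combine into the main result.

\begin{theorem}\label{th:main}
Consider a strongly connected unifilar channel with positive kernel and $C>0$, and any prior of full support. For $0<R<C$,
\begin{equation}\label{eq:main}
E(R)=\inf_{\mu\ge0,\ \lambda\in\cP_r}\Big[\max\{\Phi(\mu,\lambda),\Psi(\lambda)\}-\mu R\Big],
\end{equation}
whereas $\Ek(R)=C_1(1-R/C)$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

The prior does not appear in \eqref{eq:main}. A receiver that is almost sure of $S_1$ has the same exponent as one whose prior is uniform.

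\begin{theorem}\label{th:shape}
Under the assumptions of Theorem~\ref{th:main}, $E$ is concave and
\begin{equation}\label{eq:shape}
\Ch(1-R/C)\le E(R)\le\min\{\Ch-R,\ C_1(1-R/C)\}.
\end{equation}
In particular, $E(0^+)=\Ch$. There is a critical rate $\Rc\in[0,C)$ such that, for $0<R<C$, we have $E(R)=\Ek(R)$ if and only if $R\ge\Rc$. The following are equivalent: $\Rc=0$; $\Ch=C_1$; $E$ is affine on $(0,C)$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:shape}.
\end{IEEEproof}

\begin{theorem}\label{th:rank}
Let $g$ be strongly connected, with $|\cX|,|\cY|\ge2$. If $r=1$, then $E=\Ek$ for every positive kernel with $C>0$. If $r\ge2$, then for every $\epsilon>0$ there is a positive kernel with $C>0$ and $0<\Ch\le(\frac12+\epsilon)C_1$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:rank}.
\end{IEEEproof}

\section{Evaluation of the constants}
\label{sec:eval}

By the chain rule, $\Psi_N(\lambda)$ is the optimal $N$-stage average reward of a finite MDP, maximized over its initial state. The state is $\bs\in\cK$, the action is $(x_0,\dots,x_r)\in\cX^{r+1}$, and the reward is
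\begin{equation}\label{eq:rewpsi}
\sum_{j\ge1}\lambda_jD\big(Q(\cdot|x_0,s_0)\,\|\,Q(\cdot|x_j,s_j)\big).
\end{equation}
An output $y$ is drawn from $Q(\cdot|x_0,s_0)$, and each $s_j$ moves to $g(s_j,x_j,y)$. Thus the straight-line condition $\Ch=C_1$ involves only finite MDPs and does not require knowing $C$.

For $\Phi_N$, the state consists of a belief $b$ on the channel state together with $s_2,\dots,s_r$. The action is a kernel $p(x|s)$ together with $x_2,\dots,x_r$. With $(S,X,Y)\sim b(s)p(x|s)Q(y|x,s)$, the reward is
\begin{equation}\label{eq:rewphi}
\mu I(X,S;Y)+\sum_{j\ge2}\lambda_jD\big(P_Y\,\|\,Q(\cdot|x_j,s_j)\big),
\end{equation}
and $b$ is updated by Bayes' rule. For $\mu=1$ and $\lambda=\delta_1$ this reduces to the capacity MDP of~\cite{PeCuVaWe08}.

\subsection{The two MDPs of Anastasopoulos and Wu}

Both MDPs in~\cite[Sec.~IV]{AnWu17a} describe a binary test in which the first hypothesis starts from a state $s$. In the first MDP, the competing hypothesis starts from a random state of law $b$ and chooses inputs by a kernel that depends on its current state. In the simplified MDP it starts from a given state $s'$. The optimal $n$-stage average rewards are
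\begin{equation}\label{eq:V}
V^n(s,b)=\frac1n\max_{f,(f_a)}D_n\Big(P_{s,f}\,\Big\|\,\sum_ab(a)P_{a,f_a}\Big),\qquad\tilde V^n(s,s')=V^n(s,\delta_{s'}).
\end{equation}
To see this, note that the total reward is the divergence between the two output laws. Every family $(f_a)$ induces kernels $P(x_t|s_t,y^{t-1})$ with the same output law. Conversely, such kernels give a mixture of deterministic families, and the divergence is convex. As in~\cite{AnWu17a}, let $V^\infty$ and $\tilde V^\infty$ be the upper limits as $n\to\infty$.

\begin{theorem}\label{th:mdp}
Under the assumptions of Theorem~\ref{th:main}, $\tilde V^\infty(s,s)=C_1$ for every $s$, and $V^\infty(s,b)=\Ch$ for every $s$ and every $b$ of full support. Moreover,
\begin{equation}\label{eq:chain}
\Ch=\inf_{s,b}V^\infty(s,b)\ \le\ \min_{s,s'}\tilde V^\infty(s,s')\ \le\ C_1\ \le\ \max_{s,s'}\tilde V^\infty(s,s')=\sup_{s,b}V^\infty(s,b).
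\end{equation}
If $r=1$, all these quantities are equal.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:mdp}.
\end{IEEEproof}

The intercept computed in~\cite[Sec.~IV]{AnWu17a}, and called $C_1$ there, is the last quantity in \eqref{eq:chain}. The next section shows that each of the three inequalities can be strict.

\section{Results for two-state channels}
\label{sec:example}

Let $\cS=\cX=\{0,1\}$. The output is a pair of bits $Y_t=(Z_t,U_t)$, where $U_t$ is an independent fair coin, and $S_{t+1}=S_t\oplus U_t$. In state $0$ with input $x$, the bit $Z_t$ is Bernoulli$(p_x)$. In state $1$ it is Bernoulli$(p_*)$ for both inputs. All three parameters lie in $(0,1)$, and $p_0\ne p_1$.

The states $S_2,S_3,\dots$ are i.i.d.\ and independent of $S_1$, so the channel is indecomposable in Gallager's sense~\cite{Ga68}. Nevertheless $r=2$, and $\cK=\{(0,0,1),(1,1,0)\}$.

The inputs do not affect the state, so \eqref{eq:rewpsi} and \eqref{eq:rewphi} can be maximized one step at a time. Let $h$ and $d$ denote binary entropy and binary divergence. Put $\Delta=\max_xd(p_*\|p_x)$ and $p_\rho=(1-\rho)p_0+\rho p_1$. Then
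\begin{subequations}\label{eq:ex}
\begin{align}
\Psi(\lambda)&=\tfrac12\max_{x\in\{0,1\}}\big[\lambda_1d(p_x\|p_{1-x})+\lambda_2\big(d(p_x\|p_*)+\Delta\big)\big],\\
\Phi(\mu,\lambda)&=\tfrac12\max_{0\le\rho\le1}\big[\mu\big(h(p_\rho)-(1-\rho)h(p_0)-\rho h(p_1)\big)+\lambda_2\big(d(p_\rho\|p_*)+\Delta\big)\big].
\end{align}
\end{subequations}
Also, $\tilde V^\infty(s,1-s)=\Psi(\delta_2)$. Table~\ref{t:ex} evaluates these expressions. In its third row the first two inequalities of \eqref{eq:chain} are strict, so the exponent cannot be found by treating the rivals one at a time. In its fourth row the last inequality is strict.

\begin{table}[h]
\centering
\caption{Constants of the two-state channels, in nats}
\label{t:ex}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$(p_0,p_1,p_*)$&$C$&$\Ch=\inf V^\infty$&$\min\tilde V^\infty$&$C_1$&$\sup V^\infty$\\
\hline
$(0.1,0.9,0.5)$&0.184&0.439&0.439&0.879&0.879\\
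\hline
$(0.1,0.9,0.6)$&0.184&0.651&0.651&0.879&0.879\\
\hline
$(0.5,0.01,0.3)$&0.099&0.502&0.543&0.807&0.807\\
\hline
$(0.1,0.9,0.99)$&0.184&0.879&0.879&0.879&3.023\\
\hline
\end{tabular}
\end{table}

The whole curve is explicit when $p_0=p<\frac12$, $p_1=1-p$ and $p_*\ge\frac12$. In this case $C_1=\frac12d(p\|1-p)$. Suppose that $\frac12[d(p\|p_*)+d(p_*\|p)]$ is smaller than $C_1$, so that it equals $\Ch$. Only $t=p_\rho\in[p,\frac12]$ matters in \eqref{eq:ex}. It yields the information rate and divergence rate
\begin{equation}
I=\tfrac12\big(h(t)-h(p)\big),\qquad\Lambda(I)=\Ch-I-\tfrac12(t-p)\log\frac{p_*}{1-p_*}.
\end{equation}
Since $t$ is an increasing and strictly convex function of $I\in[0,C]$, the function $\Lambda$ is decreasing and concave. It is strictly concave if $p_*>\frac12$. Apply the duality \eqref{eq:minimax} to the convex hull of the points $(I,0,\Lambda(I))$ and $(0,C_1,\Ch)$. Theorem~\ref{th:main} becomes
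\begin{equation}\label{eq:exprimal}
E(R)=\max_{R/C\le\alpha\le1}\min\big\{(1-\alpha)C_1,\ \alpha\Lambda(R/\alpha)+(1-\alpha)\Ch\big\}.
\end{equation}

\emph{A broken line.} For $p_*=\frac12$ we have $\Ch=C_1/2$ for every $p$, and
\begin{equation}
E(R)=\min\{C_1/2-R,\ C_1(1-R/C)\}.
\end{equation}
So the upper bound in \eqref{eq:shape} is attained at all rates. For $p=0.1$ the corner is at $\Rc\approx0.632\,C$.

\emph{A curved arc.} Let $p_*>\frac12$. The first term in \eqref{eq:exprimal} decreases in $\alpha$, and the second is nondecreasing by concavity of $\Lambda$. Below $\Rc$ the optimum makes them equal, so the graph of $E$ on $(0,\Rc]$ is
\begin{equation}
(R,E)=\frac{\big((C_1-\Ch)I,\ C_1\Lambda(I)\big)}{C_1-\Ch+\Lambda(I)},\qquad0<I\le C.
\end{equation}
This is the image of a strictly concave arc under an invertible projective map, so it contains no segment. Hence $E$ is strictly concave on $(0,\Rc)$. For the second row of Table~\ref{t:ex}, $\Rc\approx0.372\,C$.

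\emph{An unbounded loss.} Take $(p_0,p_1,p_*)=(\frac12,e^{-n},\frac1n)$ with $n\to\infty$. Then $\Delta\le1$, and \eqref{eq:ex} gives
\begin{equation}
C_1=\frac n4+O(1),\qquad\Ch\le\Psi(\delta_2)=\frac14\log n+O(1).
\end{equation}
On these channels, withholding one bit reduces the zero-rate exponent from $C_1$ to $O(\log C_1)$.

\section{Conclusions}
\label{sec:conclusions}

We have found the variable-length reliability function of positive, strongly connected unifilar channels whose initial state is hidden from the receiver. The missing state costs nothing near capacity but can cost most of the exponent at low rates. Whether a loss is possible is decided by the rank of the update rule, and fast mixing of the state does not prevent it. We have not treated kernels with zeros, general priors of partial support, or a transmitter that is also ignorant of $S_1$. In the last case the transmitter cannot be sure that the receiver's guess is wrong, and our scheme does not apply.

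\appendices

\section{Proof of Lemma~\ref{lem:steer}}\label{app:steer}

To \emph{advance} a tuple along a word $u$ is to replace each entry $a$ by some element of $a\cdot u$. We use two facts.

\emph{Fact 1: advancing preserves separation.} If $b\in a\cdot u$ and $b'\in a'\cdot u$ merge along $v$, then $a$ and $a'$ merge along $uv$.

\emph{Fact 2: any two states $b,b'\in a\cdot u$ are mergeable.} By strong connectivity and Fact~1, there is a separated tuple $(a,a_2,\dots,a_r)$. Choose $b_j\in a_j\cdot u$. Both $(b,b_2,\dots,b_r)$ and $(b',b_2,\dots,b_r)$ are separated. If $b$ and $b'$ were not mergeable, then $(b,b',b_2,\dots,b_r)$ would be a separated tuple of length $r+1$.

Place a token on every state, and let tokens that meet move together afterwards. While two distinct occupied states are mergeable, advance all tokens along a word so as to merge them. This ends with the occupied states separated, so there are at most $r$ of them. There are exactly $r$, because tokens that began on a separated $r$-tuple never meet.

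Order these states. There are finitely many tuples, so we can advance further to a tuple $(c_1,\dots,c_r)$ that is \emph{recurrent}, meaning that every tuple to which it can be advanced can be advanced back to it.

The motion of the tokens gives a word $w$ and a map $\phi:\cS\to\{c_1,\dots,c_r\}$ with $\phi(a)\in a\cdot w$. The $c_j$ cannot merge, so $\phi$ permutes them. Replacing $w$ and $\phi$ by a suitable power, we may assume $\phi(c_j)=c_j$. For (i), choose $u$ with $c_1\in s\cdot u$ and take $v=uw$.

For (ii), place a token of color $j$ on each state of $c_j\cdot u$, for $1\le j\le r$. After an advance along any word $u'$, the tokens of color $j$ lie in $c_j\cdot uu'$. By Fact~2 we can keep merging tokens of equal color until each color occupies a single state. The resulting tuple is an advance of $(c_1,\dots,c_r)$, so it can be advanced back to that tuple. Finally, append a word along which $(c_0,\dots,c_r)$ advances to $\bs$.

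This construction depends on $u$ only through the sets $c_j\cdot u$. Hence finitely many words suffice for (i) and (ii), and we let $\ell\ge1$ bound their lengths.

\section{Proof of Lemma~\ref{lem:stop}}\label{app:stop}

For $k\ge0$, let $\Xi_k=Y_{kN+1}^{(k+1)N}$ if $\sigma>kN$, and let $\Xi_k$ be a blank otherwise. Then $Y^\sigma$ is a function of $(\Xi_k)_{k\ge0}$. By data processing and the chain rule, each left-hand side is at most the sum over $k$ of the corresponding quantity for $\Xi_k$, conditioned on the earlier blocks. Histories with $\sigma\le kN$ contribute zero.

Fix a history $y\in\cY^{kN}$ with $\sigma>kN$, and let $s_j'$ be the current state of the track $(s_j,f_j)$. Since $(s_0',\dots,s_r')\in\cK$, this history contributes at most $N\Psi_N(\lambda)$ to \eqref{eq:stopb}.

For \eqref{eq:stopa}, let $S$ be the current state of the track $(s_1,F)$. Given $y$, it is a function of $F$. Therefore
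\begin{align}
I(F;\Xi_k|y)&\le\log|\cS|+\sum_a\Pr(S=a|y)\,I(F;\Xi_k|y,S=a),\\
D\big(\bar P(\cdot|y)\,\|\,P_{s_j,f_j}(\cdot|y)\big)&\le\sum_a\Pr(S=a|y)\,D\big(\bar P(\cdot|y,S=a)\,\|\,P_{s_j,f_j}(\cdot|y)\big),
\end{align}
where the second line concerns the laws of $\Xi_k$ and follows from convexity. For each possible $a$, the terms on the right belong to a data mode with starting tuple $(a,a,s_2',\dots,s_r')\in\cK$. The history thus contributes at most $N\Phi_N(\mu,\lambda)+\mu\log|\cS|$.

Both inequalities now follow from $\sum_{k\ge0}\Pr(\sigma>kN)\le\EE[\sigma]/N+1$.

Taking $\sigma=n$ gives $\limsup_n\Phi_n\le\Phi_N+\frac\mu N\log|\cS|$ and $\limsup_n\Psi_n\le\Psi_N$ for every $N$. Passing to the lower limit in $N$ shows that the limits exist, and \eqref{eq:finiteN} follows.

\section{Proof of Lemma~\ref{lem:conv}}\label{app:conv}

We use the following consequence of data processing, valid for any event $A$:
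\begin{equation}\label{eq:dp}
D(P\|P')\ge P(A)\log\frac1{P'(A)}-\log2.
\end{equation}
Given any initial state, the error probability is at most $\epsilon$. Choose $s_1$ with $\EE[T|S_1=s_1]\le\EE[T]$, and extend it to $(s_1,s_1,s_2,\dots,s_r)\in\cK$. For the rest of this proof, $\PP$ and $\EE$ are conditioned on $S_1=s_1$, and the observations include $\Omega$.

\emph{Step 1: the other initial states.} Fix $j\ge2$. By Markov's inequality, fewer than $M/2$ messages have error probability above $2\epsilon$ when $S_1=s_j$. Likewise, fewer than $M/2$ messages $m$ have $\PP(\hat W=m)>2/M$. Choose $m_j$ in neither set, and let $P^j$ be the law of the observations given $W=m_j$ and $S_1=s_j$. Given $\Omega$, this is the law of a track starting from $s_j$. By \eqref{eq:dp} with $A=\{\hat W\ne m_j\}$,
\begin{equation}\label{eq:c1}
D_T(\PP\|P^j)\ge\Big(1-\frac2M\Big)\log\frac1{2\epsilon}-\log2.
\end{equation}

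\emph{Step 2: splitting time.} Let $\Pi_t(m)=\PP(W=m|\cF_t)$ and
\begin{equation}
\sigma=\min\big\{T,\ \inf\{t:\max_m\Pi_t(m)\ge1-\beta\}\big\}.
\end{equation}
One output multiplies each posterior probability by at least $q$, and $\Pi_0(m)<1-\beta$. Hence
\begin{equation}\label{eq:floor}
1-\Pi_\sigma(m)\ge q\beta\qquad\text{for all }m.
\end{equation}
Consider the maximum a posteriori decision at time $\sigma$. If the threshold has been reached, its conditional error probability is at most $\beta$. Otherwise $\sigma=T$, and it is at least as good as $\hat W$. Its error probability is thus at most $\beta+\epsilon$, and Fano's inequality gives
\begin{equation}\label{eq:c2}
I(W;Y^\sigma|\Omega)\ge(1-\beta-\epsilon)\log M-\log2.
\end{equation}

\emph{Step 3: a wrong message.} Given $\cF_\sigma$ and $W$, draw $W'$ from $\Pi_\sigma$ conditioned on $W'\ne W$, independently of the later outputs. Let $P_m^+$ be the law of $Y_{\sigma+1}^T$ under $\PP$, given $\cF_\sigma$ and $W=m$. Let $\PP'$ agree with $\PP$ on $(\Omega,Y^\sigma,W,W')$ but generate the later outputs from $P_{W'}^+$. By \eqref{eq:floor},
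\begin{align}
\PP'(\hat W=W)&=\EE\Big[\sum_{m'}\sum_{m\ne m'}\frac{\Pi_\sigma(m)\Pi_\sigma(m')}{1-\Pi_\sigma(m)}P_{m'}^+(\hat W=m)\Big]\nonumber\\
&\le\frac1{q\beta}\EE\Big[\sum_{m'}\Pi_\sigma(m')P_{m'}^+(\hat W\ne m')\Big]\le\frac\epsilon{q\beta}.
\end{align}
On the other hand, $\PP(\hat W=W)\ge1-\epsilon$. The divergence between the laws of $(\Omega,W,W',Y^T)$ under $\PP$ and $\PP'$ is $b_1=\EE[D(P_W^+\|P_{W'}^+)]$. So \eqref{eq:dp} yields
\begin{equation}\label{eq:c3}
b_1\ge(1-\epsilon)\log\frac{q\beta}\epsilon-\log2.
\end{equation}

\emph{Step 4: adding the phases.} For $j\ge2$, let $P^{j+}$ be the law of $Y_{\sigma+1}^T$ under $P^j$ given $\cF_\sigma$. Put $a_j=D_\sigma(\PP\|P^j)$ and $b_j=\EE[D(P_W^+\|P^{j+})]$. The chain rule and convexity give
\begin{equation}\label{eq:c4}
D_T(\PP\|P^j)=a_j+\EE\Big[D\Big(\sum_m\Pi_\sigma(m)P_m^+\,\Big\|\,P^{j+}\Big)\Big]\le a_j+b_j.
\end{equation}
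Apply \eqref{eq:stopa} for each value of $\Omega$, with $F$ the strategy of message $W$, and average:
\begin{equation}\label{eq:c5}
\mu I(W;Y^\sigma|\Omega)+\sum_{j\ge2}\lambda_ja_j\le\Gamma_N(\EE[\sigma]+N).
\end{equation}
Next fix $(\Omega,Y^\sigma,W,W')$. The tracks of $W,W',m_2,\dots,m_r$ started from $(s_1,s_1,s_2,\dots,s_r)$, so their current states form a tuple in $\cK$. Also, $T-\sigma$ is a stopping time of the later outputs. Apply \eqref{eq:stopb} and average:
\begin{equation}\label{eq:c6}
\sum_{j\ge1}\lambda_jb_j\le\Gamma_N(\EE[T-\sigma]+N).
\end{equation}
Since $\epsilon<q\beta<1/2$, the right-hand sides of \eqref{eq:c1} and \eqref{eq:c3} are both at least $(1-\epsilon-2/M)\log(q\beta/\epsilon)-\log2$. Adding \eqref{eq:c5} and \eqref{eq:c6}, and using \eqref{eq:c2} and \eqref{eq:c4}, proves \eqref{eq:conv}.

For $\lambda=\delta_1$, Step~1 is not needed. The remaining steps involve only the initial state $s_1$, so they also apply when the receiver knows it.

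\section{Proof of Lemma~\ref{lem:sep}}\label{app:sep}

Since $C>0$, there are $s^*$, $n$ and strategies $f',f''$ with $P_{s^*,f'}\ne P_{s^*,f''}$ on $\cY^n$. Put $L=n+|\cS|$. From any state $s$, send the inputs of a path to $s^*$ of length less than $|\cS|$. If the outputs of that path occur, continue with either $f'$ or $f''$. Otherwise continue with a fixed letter.

The path has positive probability, so the two resulting laws on $\cY^L$ differ. Let $2\theta$ be the minimum over $s$ of their total variation distance. By the triangle inequality, any $P$ is at distance at least $\theta$ from one of them.

\section{Proof of Lemma~\ref{lem:ach}}\label{app:ach}

Write $z=\sum_i\alpha_iz^{(i)}$ as a convex combination of finitely many modes, with all $\alpha_i>0$. Fix $\epsilon>0$ and let $k$ be large. Transmission consists of rounds, repeated until the receiver accepts. Every round uses mode $i$ in $k_i=\lfloor\alpha_ik\rfloor$ blocks of length $N$, with the data modes first.

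\subsection{One round}

\emph{Identification.} Let $S$ be the channel state at the start of the round. For each $a\in\cS$ we define a track that starts from $a$ and does not depend on the message. The transmitter follows track $S$. Both terminals can compute the current state of every track.

For each pair $a<a'$, in a fixed ordering of $\cS$, spend $k'=\lceil\sqrt k\rceil$ segments of length $L$. In each segment, all tracks except $a'$ send a fixed letter. Let $P$ be the resulting law of the segment for track $a$. By Lemma~\ref{lem:sep}, track $a'$ can produce a law $P'$ such that $P(A)-P'(A)\ge\theta$ for some set $A\subseteq\cY^L$. Here $P,P',A$ are functions of the past outputs.

State $a$ wins if the sum of $1_A-P(A)$ over these segments exceeds $-k'\theta/2$, and otherwise $a'$ wins. By the Azuma--Hoeffding inequality, $S$ loses any given comparison with probability at most $e^{-k'\theta^2/2}$. Let $\hat S$ be the state that wins all its comparisons, or a fixed state if there is none. This step takes $o(k)$ channel uses, and $\Pr(\hat S\ne S)\to0$.

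\emph{Alignment.} Take the word $v$ of Lemma~\ref{lem:steer}(i) for the current state of track $\hat S$. Extend each track by inputs that lead it into $\{c_1,\dots,c_r\}$ if the outputs spell $v$, with track $\hat S$ led to $c_1$. If the outputs do not spell $v$, repeat from the new states.

Each attempt lasts at most $\ell$ steps and succeeds with conditional probability at least $q^\ell$. The expected duration is therefore at most $\tau$. At the end the channel state is $c_J$, where the index $J$ is known to the transmitter. If $\hat S=S$, then $J=1$.

\emph{Steering.} In each block the transmitter has a \emph{role} $j$. The role equals $J$, except that $J=1$ may be replaced by role $0$ as described below. Let $\bs$ be the starting tuple of the block's mode, and let $u$ consist of all outputs since alignment ended. The channel state lies in $c_J\cdot u=c_j\cdot u$.

Both terminals compute the word $v$ of Lemma~\ref{lem:steer}(ii), which does not depend on $j$. The transmitter sends inputs that lead to $s_j$ if the outputs spell $v$. This is repeated, with $u$ updated, until it succeeds. The block then starts from state $s_j$, after an expected delay of at most $\tau$. The steering outputs are not used in the decisions below.

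\emph{Data.} Because of steering, the blocks of data mode $i$ in role $1$ are independent uses of the DMC $f\mapsto P_{s_1,f}$, whose output alphabet is $\cY^N$. We use the coding theorem for constant-composition codes~\cite{CsKo11}. It provides codes of length $k_i$ whose common codeword type tends to the law of $F$, whose rate tends to $I(F;Y^N)$, and whose maximal error probability tends to zero. Split the message among these codes, so that $\log M=kNz_0+o(k)$.

In role $1$ the transmitter sends the codewords. In role $j\ge2$ it uses the mode's strategy $f_j$ in every block. The receiver decodes as though $J=1$ and obtains $\tilde W$, which the transmitter also computes.

\emph{Confirmation.} The role is $0$ if $J=1$ and $\tilde W=W$, and it is $J$ otherwise. In role $j$ the transmitter uses the mode's strategy $f_j$ in every block.

\emph{Decision.} The receiver accepts $\tilde W$ if, for every mode of either kind, the empirical law of its $k_i$ output blocks is within total variation distance $\eta$ of its nominal law.

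\subsection{Analysis}

All the estimates below are uniform in the message and in $S$.

With probability tending to one, $J=1$ and $\tilde W=W$. The empirical laws in the data blocks under role $1$, and in the confirmation blocks under role $0$, converge in probability to the nominal laws. So for any fixed $\eta>0$, a round is rejected with probability at most some $\rho_k\to0$.

Suppose that the blocks of mode $i$ are i.i.d.\ with law $P_{s_j,f_j}$. By the method of types and continuity of the divergence, they pass the test with probability at most
\begin{equation}\label{eq:types}
\exp\big\{-k_i\big(D_N(\bar P\|P_{s_j,f_j})-N\epsilon/2\big)\big\},
\end{equation}
provided $\eta$ is small and $k$ is large.

Given $J=j\ge2$, this bound applies to all modes independently. The round is then accepted with probability at most $e^{-kN(z_j-\epsilon)}$. Given $J=1$ and $\tilde W\ne W$, it applies to the confirmation modes with $j=1$. Data modes have $z_1^{(i)}=0$, so the round is accepted with probability at most $e^{-kN(z_1-\epsilon)}$.

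A round has expected length at most $k(N+\tau)+o(k)$, and round $n$ is reached with probability at most $\rho_k^{n-1}$. Therefore
\begin{equation}
\EE[T]\le\frac{k(N+\tau)+o(k)}{1-\rho_k},\qquad P_e\le\frac{\exp\{-kN(\min_{j\ge1}z_j-\epsilon)\}}{1-\rho_k}.
\end{equation}
Letting $k\to\infty$ and then $\epsilon\to0$ proves the bound on $E$.

If the receiver knows $S_1$, omit identification and align once with $\hat S=S_1$. Later rounds skip both steps, which is possible because steering works after any history. Then $J=1$ throughout, and only $z_1$ enters the error bound.

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

Let $E^\star(R)$ be the right-hand side of \eqref{eq:main}. Since $\Phi(\mu,\lambda)\ge\mu C$, it is nonnegative on $(0,C)$. It is finite and concave there, and hence continuous.

\emph{Converse.} Consider a sequence of codes with asymptotic rate at least $R$ and exponent $e>0$. Then $M\to\infty$ and $P_e\to0$. Divide \eqref{eq:conv} by $\EE[T]$ and pass to the limit, obtaining $\mu(1-\beta)R+e\le\Gamma_N$. Letting $\beta\to0$ and $N\to\infty$ gives $e\le\max\{\Phi,\Psi\}-\mu R$. Hence $E\le E^\star$. With known $S_1$, the choice $\lambda=\delta_1$ and $\mu=C_1/C$ gives $\Ek(R)\le C_1(1-R/C)$.

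\emph{Achievability.} The minimax theorem~\cite{Si58} allows the order of optimization to be exchanged for a bi-affine function on two convex sets, one of which is compact. For a compact convex set $\cG\subset\mathbb R^{r+1}$ it gives
\begin{equation}\label{eq:minimax}
\inf_{\mu\ge0,\,\lambda\in\cP_r}\ \max_{z\in\cG}\Big[\mu(z_0-R)+\sum_{j\ge1}\lambda_jz_j\Big]=\max\Big\{\min_{j\ge1}z_j:\ z\in\cG,\ z_0\ge R\Big\},
\end{equation}
where an empty maximum is $-\infty$.

Fix $R<R'<C$, and apply \eqref{eq:minimax} to $\cG_N$ at the rate $R'-\frac1N\log|\cS|$. By \eqref{eq:finiteN}, the left-hand side is at least $E^\star(R')$. So some $z\in\cG_N$ satisfies
\begin{equation}
z_0\ge R'-\tfrac1N\log|\cS|,\qquad\min_{j\ge1}z_j\ge E^\star(R').
\end{equation}
For large $N$, Lemma~\ref{lem:ach} gives $E(R)\ge\frac N{N+\tau}E^\star(R')$. Let $N\to\infty$ and then $R'\downarrow R$.

For $\Ek$, fix $\alpha\in(R/C,1)$. Mix a data mode that maximizes $z_0$ and a confirmation mode that maximizes $z_1$, with weights $\alpha$ and $1-\alpha$. As $N\to\infty$, the mixture has $z_0\to\alpha C>R$ and $z_1\to(1-\alpha)C_1$. Apply Lemma~\ref{lem:ach} and let $\alpha\downarrow R/C$.

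\section{Proof of Theorem~\ref{th:shape}}\label{app:shape}

Concavity follows from \eqref{eq:main}, and $E\le\Ek$ holds by definition.

Consider a data mode, and let $F'$ be an independent copy of $F$. By convexity of the divergence and a standard identity,
\begin{equation}
I(F;Y^N)\le\EE[D_N(P_{s_1,F}\|P_{s_1,F'})],\qquad I(F;Y^N)+D_N(\bar P\|P_{s_j,f_j})=\EE[D_N(P_{s_1,F}\|P_{s_j,f_j})].
\end{equation}
Hence $z_0+\sum_j\lambda_jz_j=\sum_j\lambda_j(z_0+z_j)$ is at most an average of values of confirmation modes starting from $(s_1,s_1,s_2,\dots,s_r)$. This shows that $\Phi(1,\lambda)\le\Psi(\lambda)$. Taking $\mu=1$ in \eqref{eq:main} gives $E(R)\le\Ch-R$.

Next put $\gamma=2\theta^2/L$. Given any nominal law and any starting state, use Lemma~\ref{lem:sep} to build a strategy in segments of length $L$. After each history, make the law of the next segment differ from the nominal conditional law by at least $\theta$. By Pinsker's inequality and the chain rule, the divergence over $N$ steps is at least $2\theta^2\lfloor N/L\rfloor$. Using such strategies for $f_2,\dots,f_r$, we obtain
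\begin{equation}\label{eq:gamma}
\Phi(\mu,\lambda)\ge\mu C+(1-\lambda_1)\gamma,\qquad\Psi(\lambda)\ge\lambda_1C_1+(1-\lambda_1)\gamma.
\end{equation}
With $\alpha=R/C$,
\begin{equation}
\max\{\Phi,\Psi\}-\mu R\ge\alpha(\Phi-\mu C)+(1-\alpha)\Psi.
\end{equation}
The right-hand side is at least $(1-\alpha)\Ch$, which completes \eqref{eq:shape}. By \eqref{eq:gamma} it is also at least $\lambda_1\Ek(R)+(1-\lambda_1)\gamma$. Thus $E(R)\ge\min\{\Ek(R),\gamma\}$, and $E=\Ek$ near $C$.

The difference $\Ek-E$ is convex, nonnegative, and zero near $C$. It is therefore nonincreasing, which gives the critical rate. Its limit at zero is $C_1-\Ch$, so it vanishes identically if and only if $\Ch=C_1$. Finally, an affine $E$ that agrees with $\Ek$ near $C$ agrees with it everywhere.

\section{Proof of Theorem~\ref{th:rank}}\label{app:rank}

If $r=1$, then $\Ch=C_1$ by definition, and Theorem~\ref{th:shape} applies. Suppose $r\ge2$.

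Call two states \emph{twins} if they lie in a common set $a\cdot u$. Let $\equiv$ be the equivalence relation generated by twins. Twins remain twins when advanced along a common word. Hence the class of $g(s,x,y)$ depends only on $y$ and the class of $s$.

Equivalent states are mergeable, by induction on the length of a chain of twins joining them. Indeed, the first two states of the chain can be merged by Fact~2 of Appendix~\ref{app:steer}, and advancing the rest along the same word leaves a shorter chain. It follows that $s_0\equiv s_1\not\equiv s_2$ for every $\bs\in\cK$.

Fix a class $B$, two distinct outputs $y_+,y_-$, and a surjection $\xi:\cX\to\{-1,1\}$. For small $\eta>0$ and $i\in\{-1,0,1\}$, put
\begin{equation}
Q_i(y)=\frac{1+i\eta\,(1_{\{y=y_+\}}-1_{\{y=y_-\}})}{|\cY|}.
\end{equation}
Let $Q(\cdot|x,s)=Q_{\xi(x)}$ for $s\in B$, and $Q(\cdot|x,s)=Q_0$ otherwise. A Taylor expansion gives
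\begin{equation}
D(Q_i\|Q_{i'})=(i-i')^2\eta^2/|\cY|+O(\eta^3).
\end{equation}

Under i.i.d.\ uniform outputs, the class is an irreducible Markov chain. Let $\nu>0$ be the stationary probability of $B$. The Poisson equation of this chain has a solution. That is, there is a function $\psi$ on $\cS$, constant on classes and independent of $\eta$, such that
\begin{equation}
1_B(s)-\nu=\psi(s)-\frac1{|\cY|}\sum_y\psi(g(s,x,y))\qquad\text{for all }s,x.
\end{equation}
Every row of $Q$ is within $O(\eta)$ of the uniform law. Sum this identity along a track and take expectations. The sum telescopes, and the expected fraction of the first $N$ steps spent in $B$ is $\nu+O(\eta)+O(1/N)$. This holds uniformly over all tracks, whichever track generates the outputs.

Tracks $0$ and $1$ visit $B$ at the same times, and they can use opposite values of $\xi$. Tracks $0$ and $2$ are never in $B$ together. Hence
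\begin{equation}
C_1\ge4\nu\eta^2/|\cY|-O(\eta^3),\qquad\Ch\le\Psi(\delta_2)\le2\nu\eta^2/|\cY|+O(\eta^3).
\end{equation}
Independent inputs with $\xi(X_t)$ uniform produce i.i.d.\ uniform outputs and show that $C\ge\nu D(Q_1\|Q_0)>0$. Then $\Ch>0$ by \eqref{eq:gamma}. Taking $\eta$ small completes the proof.

\section{Proof of Theorem~\ref{th:mdp}}\label{app:mdp}

\emph{Upper bounds.} Extend $s$ to a tuple in $\cK$ with $s_0=s_1=s$. Then $\tilde V^n(s,s)\le\Psi_n(\delta_1)$, so $\tilde V^\infty(s,s)\le C_1$.

Let $b$ have full support. For each $j\ge1$, the mixture in \eqref{eq:V} is at least $b(s_j)P_{s_j,f_{s_j}}$. The states $s_1,\dots,s_r$ are distinct, and averaging the resulting bounds with weights $\lambda_j$ gives
\begin{equation}
V^n(s,b)\le\Psi_n(\lambda)+\frac1n\log\frac1{\min_ab(a)}.
\end{equation}
Thus $V^\infty(s,b)\le\Ch$.

\emph{Lower bounds.} Let $b$ be arbitrary. By the minimax theorem and \eqref{eq:finiteN}, some convex combination $z$ of confirmation modes of length $N$ has $\min_{j\ge1}z_j=\min_\lambda\Psi_N(\lambda)\ge\Ch$. Run the alignment step of Appendix~\ref{app:ach} with $\hat S=s$, followed by the steered confirmation blocks for $z$.

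Let $f$ follow track $s$ during alignment and then take role $0$. Let $f_a$ follow track $a$ and then take the role $J\ge1$ at which that track arrives. Let $A$ be the event that all blocks end by time $n=\lceil k(N+2\tau)\rceil$ and pass their tests.

The alignment and steering times are stochastically dominated by independent variables of mean $\tau$, each equal to $\ell$ times a geometric variable. So $P_{s,f}(A)\to1$ as $k\to\infty$. By \eqref{eq:types}, $P_{a,f_a}(A)\le e^{-kN(\Ch-\epsilon)}$ for every $a$. Now \eqref{eq:dp} gives
\begin{equation}
V^\infty(s,b)\ge\frac N{N+2\tau}(\Ch-\epsilon).
\end{equation}
Letting $\epsilon\to0$ and $N\to\infty$ shows that $V^\infty(s,b)\ge\Ch$.

If $b=\delta_s$, only track $s$ matters, and it has $J=1$. The same argument with a mode that maximizes $z_1$ gives $\tilde V^\infty(s,s)\ge C_1$.

Convexity gives $V^n(s,b)\le\max_{s'}\tilde V^n(s,s')$. Together with $\tilde V^n(s,s')=V^n(s,\delta_{s'})$, the bounds above prove \eqref{eq:chain}.

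\emph{Rank one.} We first find a word $v$ for which $s\cdot v$ does not depend on $s$. Such words are called D2-directing in~\cite{ImSt99}. By Lemma~\ref{lem:steer}(i), there is a word $w$ with $c_1\in a\cdot w$ for all $a$. Choose $v$ to maximize the size of $\cU(v)=\bigcap_a a\cdot v$. For any state $s$, take $u$ with $s\in c_1\cdot u$. Then
\begin{equation}
\cU(wuv)\supseteq s\cdot v\supseteq\cU(v),
\end{equation}
so maximality forces $s\cdot v=\cU(v)$.

Consequently, at the first time $\sigma$ at which the outputs complete the word $v$, any two tracks lie in $c_1\cdot v$. Their states then form a pair in $\cK$. We have $\EE[\sigma]\le|v|q^{-|v|}$, and each step contributes at most $\log(1/q)$ to the divergence. Hence
\begin{equation}
n\tilde V^n(s,s')\le|v|q^{-|v|}\log(1/q)+n\Psi_n(\delta_1)
\end{equation}
for all $s,s'$. So $\max\tilde V^\infty\le C_1=\Ch$, and all terms of \eqref{eq:chain} coincide.

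\end{document}
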